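\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\HH}{\mathcal{H}}

\title{Optimal Performance Curves for Emergence of Complex Skills}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arora and Goyal showed that when text is generated from random combinations of $k$ skills, a language model with small loss must be competent on most skills and most tuples of skills. Their guarantee comes from a union bound and has no matching lower bound. This paper asks how much competence a given loss really implies in their framework. We obtain: (a) The exact performance curve for individual skills. It is an explicit binomial expression, strictly better than the earlier curve at every point. (b) A curve for $r$-tuples of skills that needs no concatenation of texts. It is optimal within a factor $4$ for all parameters, and within $1+o(1)$ whenever it beats Markov's inequality by an unbounded factor. (c) The exact small-loss limit of the curve, which is a staircase. We find every step for pairs of skills, and the first $\lfloor k/(6r)\rfloor$ steps for general $r$. The guarantees hold for general measures on skills and text, with an explicit finite-size error.
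\end{abstract}

\section{Introduction}

Scaling up a language model lowers its loss in a predictable way \cite{hoffmann}, and many abilities improve along with it \cite{wei}. Arora and Goyal \cite{AG} gave a statistical account of this. In their framework each piece of text uses $k$ randomly chosen skills. The model errs on an arbitrary set of text-pieces of measure $\theta$, and $\theta$ falls with scale. Their main theorem gives an error rate that is exceeded by at most an $\alpha$ fraction of the skills, or of the $r$-tuples of skills. The trade-off between $\alpha$ and this error rate is called a \emph{performance curve}.

We look for the best possible curve. It marks the line between competence that follows from low loss alone and competence that needs another explanation. There are three obstacles.

\begin{enumerate}
\item The known proof takes a union bound over all error sets. It does not identify the most harmful one, so it gives no evidence of tightness.
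\item The known proof reaches $r$-tuples by concatenating $r$ text-pieces. This multiplies the loss by $r$. It also changes the task, since the skills of a tuple need not meet in any one of the original pieces.
\item The $r$-tuples inside a single text-piece overlap. They are not independent samples, and an error set can exploit the overlaps.
\end{enumerate}

\subsection{Our contributions}

Let $\Gamma_{k,r}(\theta,\alpha)$ be the highest error rate that an error set of measure $\theta$ can inflict on each of an $\alpha$ fraction of the $r$-tuples, in the limit of a large skill graph. For $\ell\ge1$ put
\begin{equation}\label{eq:G}
G_\ell(\theta,\alpha)=\frac1{\ell\alpha}\,\min_{m\in\{0,\dots,\ell\}}\Big\{m\theta+\E(B-m)_+\Big\},\qquad B\sim\Bin(\ell,\alpha).
\end{equation}
(i) \emph{Individual skills.} We prove $\Gamma_{k,1}=G_k$ (Theorem~\ref{thm:basic}). This strictly improves the curve of \cite{AG} and cannot be improved further. (ii) \emph{Tuples of skills.} With $\ell=\lfloor k/r\rfloor$ and $\rho=\alpha G_\ell/\theta\le1$, we prove for all parameters that
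\[
\max\{\tfrac14,(1-\rho)^2\}\,G_\ell\ \le\ \Gamma_{k,r}\ \le\ G_\ell
\]
(Theorem~\ref{thm:tuples}). Here a tuple is tested on the original text-pieces that contain it. For fixed $\theta,\alpha$ the bound tends to $\theta$ as $k/r\to\infty$, whereas concatenation never gives less than $r\theta$. (iii) \emph{Small loss.} Let $\alpha\to0$ and $\theta=\alpha^{\tau+o(1)}$, where $s<\tau<s+1$ for a positive integer $s$. If $k\ge6rs$ then
\[
\Gamma_{k,r}(\theta,\alpha)=(1+o(1))\,\frac{s\binom{k-s}{r-1}}{\binom kr}\cdot\frac\theta\alpha .
\]
For $r=2$ we find the limit with no such condition on $k$ (Theorem~\ref{thm:stairs}). (iv) \emph{General measures.} Theorem~\ref{thm:general} carries both the upper and the lower bounds to finite skill graphs with nonuniform skills and text.

\medskip\noindent{\bf What is left open:} For $r\ge2$ we do not give an exact formula valid at all fixed $\theta,\alpha$. For $r\ge3$, the steps of the staircase with $s>k/(6r)$ are determined only up to the factor in (ii).

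\paragraph{Paper organization:} Section~\ref{sec:prelim} reviews earlier work and Section~\ref{sec:framework} sets up the model. Section~\ref{sec:uniform} analyses a cluster with a continuum of skills, and Section~\ref{sec:general} returns to finite clusters. Two technical lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

Throughout, $1\le r\le k$ are integers, $\ell=\lfloor k/r\rfloor$, and $\theta,\alpha\in(0,1)$ unless stated otherwise. We write $H$ for binary entropy and $d(x\|y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$.

\paragraph{The earlier guarantee:} The main theorem of \cite{AG} concerns graphs with far more text-pieces than skills. It says that all but an $\alpha$ measure of the skills have error rate at most $\beta\theta$, provided $1<\beta<1/\alpha$ and
\begin{equation}\label{eq:AG}
H(\theta)<k\theta\, d(\alpha\beta\,\|\,\alpha).
\end{equation}
For $r$-tuples the same statement is applied to concatenated pieces, with $r\theta$ in place of $\theta$.\footnote{We read the error rate in the tensorized statements of \cite{AG} as $\beta r\theta$. It cannot be $\beta\theta$, even for individual skills. At $r\theta=1$ the condition holds for $\beta$ arbitrarily close to $1$, while we show that the rate $G_k(\theta,\alpha)>\theta$ is attained.}

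\paragraph{Later work on skills:} The framework motivated the Skill-Mix evaluation \cite{skillmix}. Liao, Chang and Hong \cite{liao} and Nayak and Varshney \cite{nayak} analyse specific iterative learners on similar bipartite graphs. Michaud et al.\ \cite{michaud} and Nam et al.\ \cite{nam} study models in which each sample uses one skill. These works model how skills are learned. For an arbitrary error set we know of no improvement on \eqref{eq:AG}.

\paragraph{Related tools:} The property behind \eqref{eq:AG} is that of an averaging sampler \cite{zuckerman}. Our upper bound for tuples uses Hoeffding's device of splitting a sample into $\lfloor k/r\rfloor$ independent blocks \cite{hoeffding}. The floor can be removed for exponential moments \cite{wang,ai}, but we need the finer quantity $\E(B-m)_+$. Our small-loss analysis is in the spirit of the entropy and fractional-cover method of Friedgut and Kahn \cite{FK}. It leads to a relative of the Erd\H{o}s matching problem and its fractional version \cite{EG,AFHRRS,frankl}; see \cite{CSW} for recent progress. Those results bound the relevant families by $\binom kr-\binom{k-s}r$ at best. We need the value $s\binom{k-s}{r-1}$, which is smaller when $r,s\ge2$.

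\subsection{The upper tail of a binomial}

Call $\psi:\{0,1,\dots\}\to[0,1]$ a \emph{threshold function} at $m$ if $\psi(j)=0$ for $j<m$, $\psi(m)>0$, and $\psi(j)=1$ for $j>m$. The following is the standard variational formula for conditional value at risk \cite{RU}.

\begin{lemma}\label{lem:top}
Let $n\ge1$, $B\sim\Bin(n,\alpha)$ and $\theta\in(0,1]$. The maximum of $\E[\Psi B]$ over random variables $\Psi\in[0,1]$ with $\E\Psi\le\theta$ is $n\alpha G_n(\theta,\alpha)$. It is attained by a threshold function of $B$ with mean $\theta$.
\end{lemma}
\begin{proof}
For every $m\ge0$ we have $\Psi B\le m\Psi+(B-m)_+$. Equality holds when $\Psi$ is a threshold function of $B$ at $m$, and some threshold function has mean $\theta$.
\end{proof}

Taking $m=0$ and $m=\ell$ in \eqref{eq:G} shows that $G_\ell\le\min\{1,\theta/\alpha\}$. The bound $\theta/\alpha$ is what Markov's inequality gives, so $\rho=\alpha G_\ell/\theta$ measures the gain over Markov.

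\section{Mathematical Framework}\label{sec:framework}

We use the skill clusters of \cite{AG}. As in the random graph lemmas of that paper, the measure on text is fixed before the edges are drawn, and the error set may depend on the whole graph.

\begin{definition}[Skill cluster]
Let $S$ (skills) and $T$ (text-pieces) be finite sets with positive probability measures $\mu_1$ and $\mu_2$. In a \emph{degree-$k$ skill cluster}, the pieces $t\in T$ receive independent skill lists $X_t\sim\mu_1^{\otimes k}$. The \emph{effective numbers} of text-pieces and skills are
\[
N_1=\Big(\sum_{t\in T}\mu_2(t)^2\Big)^{-1},\qquad N_2=\Big(\sum_{x\in S}\sqrt{\mu_1(x)}\Big)^2 .
\]
They equal $|T|$ and $|S|$ for uniform measures. Tuples $e\in S^r$ carry the measure $\pi=\mu_1^{\otimes r}$.
\end{definition}

\begin{definition}[Error rate and performance curve]
For $x\in S^k$ and $e\in S^r$, let $u_e(x)$ be the probability that $(x_{i_1},\dots,x_{i_r})=e$ for uniformly random distinct positions $i_1,\dots,i_r$. For $Y\subseteq T$ put
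\[
p_Y(e)=\sum_{t\in Y}\mu_2(t)\,u_e(X_t),\qquad \err_Y(e)=\frac{p_Y(e)}{p_T(e)},
\]
with $\err_Y(e)=1$ if no text-piece contains $e$. The \emph{performance curve} of the cluster is
\[
\widehat\Gamma_{k,r}(\theta,\alpha)=\sup\big\{\gamma:\ \pi(\err_Y\ge\gamma)\ge\alpha\text{ for some $Y$ with }\mu_2(Y)\le\theta\big\}.
\]
\end{definition}

Thus $\err_Y(e)$ is the error rate on the text-pieces that contain $e$, counted with multiplicity. For $r=1$ it is the fraction of the skill's edges, by measure, that lead to $Y$. Whenever $\mu_2(Y)\le\theta$, the tuples with error rate above $\widehat\Gamma_{k,r}(\theta,\alpha)$ have measure less than $\alpha$.

The limiting object has skills uniformly distributed on $[0,1]$.

\begin{definition}[Uniform continuum cluster]
Let $X$ be uniform on $[0,1]^k$. An \emph{error pattern} is a symmetric measurable function $f:[0,1]^k\to[0,1]$. Its error rate on $e\in[0,1]^r$ is $g_f(e)=\E[f(X)\mid(X_1,\dots,X_r)=e]$. Define
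\[
\Gamma_{k,r}(\theta,\alpha)=\sup\big\{\gamma:\ \Pr(g_f\ge\gamma)\ge\alpha\text{ for some $f$ with }\E f\le\theta\big\}.
\]
\end{definition}

\noindent{\bf Note:} One can think of $f(x)$ as the fraction of the text-pieces with skill list $x$ on which the model errs. Raising $f$ can only raise $g_f$, so we may assume $\E f=\theta$. We then write $Q$ for the distribution with density $f/\theta$. It is the law of the skill list of a random \emph{erroneous} text-piece.

\section{Analysis of Emergence (uniform continuum cluster)}\label{sec:uniform}

\paragraph{Key idea:} We fix the set of tuples to be harmed and ask which errors harm it most. For a set of individual skills the answer is to err on the text-pieces that use the most skills from the set. The number used is binomial, which explains \eqref{eq:G}.

\begin{lemma}[Blocks]\label{lem:blocks}
Let $\phi:[0,1]^r\to[0,1]$ have mean $\alpha$, and let $f$ be an error pattern with $\E f\le\theta+\eta$, where $\eta\ge0$. Then $\E[\phi\, g_f]\le\alpha G_\ell(\theta,\alpha)+\eta$. Consequently $\Gamma_{k,r}\le G_\ell$.
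\end{lemma}
\begin{proof}
Split the first $r\ell$ coordinates of $X$ into blocks $X^{(1)},\dots,X^{(\ell)}$ of length $r$. Given $X$, toss independent coins with biases $\phi(X^{(i)})$, and let $B$ count the heads. Then $B\sim\Bin(\ell,\alpha)$. By the symmetry of $f$, for $0\le m\le\ell$,
\[
\ell\,\E[\phi\, g_f]=\E[f(X)B]\le m(\theta+\eta)+\E(B-m)_+ .
\]
Choose the $m$ that attains \eqref{eq:G}. For the last claim, suppose $\E f\le\theta$ and $F=\{g_f\ge\gamma\}$ has measure at least $\alpha$. The function $\phi=\alpha\one_F/\Pr(F)$ gives $\alpha\gamma\le\alpha G_\ell$.
\end{proof}

\begin{theorem}[Individual skills]\label{thm:basic}
$\Gamma_{k,1}(\theta,\alpha)=G_k(\theta,\alpha)$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:blocks} gives the upper bound. Let $J$ count the coordinates of $X$ in $Z=[0,\alpha]$, and let $f$ be the threshold function of $J$ with mean $\theta$. On $Z$ the function $g_f$ equals a constant $\gamma$. By symmetry and Lemma~\ref{lem:top}, $k\alpha\gamma=\E[fJ]=k\alpha G_k$.
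\end{proof}

\begin{corollary}[Comparison]\label{cor:compare}
If $1<\beta<1/\alpha$ satisfies \eqref{eq:AG}, then $G_k(\theta,\alpha)<\beta\theta$. If $r$ divides $k$ and $r\theta<1$, then $G_{k/r}(\theta,\alpha)\le G_k(r\theta,\alpha)$.
\end{corollary}
\begin{proof}
Take $f$ and $Z$ from the last proof. Under $Q$, each coordinate lies in $Z$ with probability $\rho=\alpha G_k/\theta$. The density of $Q$ is at most $1/\theta$, and relative entropy with respect to a product measure is superadditive over coordinates. Hence
\[
k\,d(\rho\|\alpha)\le\log(1/\theta)<H(\theta)/\theta<k\,d(\alpha\beta\|\alpha).
\]
Since $d(\cdot\|\alpha)$ increases on $[\alpha,1]$, we get $\rho<\alpha\beta$.

For the second claim let $B_1,\dots,B_r$ be independent $\Bin(k/r,\alpha)$ variables, and let $\psi$ be the threshold function with $\E\psi(B_1)=\theta$. Then $\Psi=\max_i\psi(B_i)$ has mean at most $r\theta$, and $\E[\Psi\sum_iB_i]\ge\sum_i\E[\psi(B_i)B_i]=k\alpha G_{k/r}(\theta,\alpha)$. Apply Lemma~\ref{lem:top} to $\sum_iB_i$.
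\end{proof}

So when $r$ divides $k$, our bound for tuples is strictly smaller than the bound from concatenation. Table~\ref{tab} gives an example.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & $r=1$ & $r=2$ & $r=4$\\
\midrule
Bound of \cite{AG} (concatenated pieces if $r>1$) & 0.165 & 0.307 & 0.560\\
$G_{k/r}$ (original pieces) & 0.132 & 0.161 & 0.225\\
\bottomrule
\end{tabular}
\caption{Error rate guaranteed for $80\%$ of the $r$-tuples when $k=8$ and $\theta=0.05$.}\label{tab}
\end{table}

\subsection{Sharpness for $r$-tuples of skills}

Lemma~\ref{lem:blocks} looks at only $\ell$ of the $\binom kr$ tuples in a text-piece. The next theorem shows that little is lost.

\begin{theorem}[Tuples]\label{thm:tuples}
Let $\rho=\alpha G_\ell(\theta,\alpha)/\theta$. Then
\[
\max\{\tfrac14,(1-\rho)^2\}\,G_\ell(\theta,\alpha)\ \le\ \Gamma_{k,r}(\theta,\alpha)\ \le\ G_\ell(\theta,\alpha).
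\]
\end{theorem}
\begin{proof}
Only the lower bound remains. Put $U=\alpha\Gamma_{k,r}/\theta$. We first show that
\begin{equation}\label{eq:v}
U\ge v(1-v)\qquad\text{for all }0\le v\le (r\ell/k)\rho .
\end{equation}
Define $z$ by $1-(1-z)^r=\alpha$ and let $Z=[0,z]$, so the tuples that meet $Z$ have measure $\alpha$. If $v\le rz$, the constant pattern $f=\theta$ gives $U\ge\alpha\ge1-\exp(-v)\ge v(1-v)$. So assume $v>rz$.

\emph{The pattern.} Let $J$ count the coordinates of $X$ in $Z$, and let $I$ count those among the first $r$. For $\theta'\in[\theta,1]$ let $\psi$ be the threshold function with $\E\psi(J)=\theta'$, and put $f=(\theta/\theta')\psi(J)$. This pattern has mean $\theta$, and
\[
\E_QI=(r/k)\,\E_QJ=rz\,G_k(\theta',z)/\theta'.
\]
The right side is continuous in $\theta'$ and equals $rz$ at $\theta'=1$. The variable $J$ is at least the number of blocks that meet $Z$, which is $\Bin(\ell,\alpha)$. Lemma~\ref{lem:top} therefore gives $kzG_k(\theta,z)\ge\ell\alpha G_\ell(\theta,\alpha)$, so the right side is at least $(r\ell/k)\rho$ at $\theta'=\theta$. Choose $\theta'$ so that $\E_QI=v$.

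\emph{A second moment.} Let $\psi$ have its threshold at $m$. Write $Q_j=Q(J=j)$ and $\bar J=\E_QJ\ge m$. The ratios
\[
\lambda_j=\frac{(j+1)Q_{j+1}}{Q_j}=(k-j)\,\frac z{1-z}\,\frac{\psi(j+1)}{\psi(j)},\qquad m\le j\le k,
\]
are nonincreasing. As is usual for such ultra-log-concave laws \cite{johnson}, this bounds the variance by the mean. Indeed $\bar J=mQ_m+\E_Q\lambda_J$, and Chebyshev's association inequality gives
\[
\E_Q[J(J-1)]=m(m-1)Q_m+\E_Q[J\lambda_J]\le\bar J\,mQ_m+\bar J\,\E_Q\lambda_J=\bar J^2 .
\]
By symmetry, $\E_Q[I(I-1)]\le(r/k)^2\bar J^2=v^2$. Since $\one\{I=1\}\ge I-I(I-1)$, we obtain $Q(I=1)\ge v-v^2$.

Let $\gamma$ be the value of $g_f$ on tuples with exactly one skill in $Z$. As $f$ is nondecreasing in $J$, every tuple that meets $Z$ has $g_f\ge\gamma$. Moreover $\alpha\gamma\ge\Pr(I=1)\,\gamma=\theta\,Q(I=1)$. This proves \eqref{eq:v}.

\emph{The constants.} We have $r\ell/k\ge\ell/(\ell+1)\ge1/2$ and $\rho\le1$. Taking $v=\rho/2$ gives $U\ge\rho/4$.

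For the other bound, suppose first that $\theta\ge(\ell+1)\alpha$. Then $f=\one\{J\ge1\}$ has mean at most $\theta$, so $\Gamma_{k,r}=1$ and we are done. Otherwise \eqref{eq:G} gives $\ell\rho\ge\min\{\ell\alpha/\theta,1\}\ge\ell/(\ell+1)$. Hence $1-\rho\le\ell/(\ell+1)\le r\ell/k$. Taking $v=\rho(1-\rho)$ gives $U\ge\rho(1-\rho)^2$.
\end{proof}

\subsection{The staircase at small loss}

Scaling sends $\theta$ to zero, and one then hopes to send $\alpha$ to zero as well. Fix $k,r$ and let $\theta=\alpha^{\tau+o(1)}$. If $\tau<1$ then eventually $\Gamma_{k,r}=1$, as we just saw. If $\tau>k/r$ then eventually $\Gamma_{k,r}=\theta/\alpha$: spread the errors evenly over $[0,\alpha^{1/r}]^k$. The next theorem concerns the range in between.

\begin{theorem}[Staircase]\label{thm:stairs}
Fix $k,r$ and $1<\tau<k/r$, and put $s=\lfloor\tau\rfloor$. Let $\alpha\to0$ and $\theta=\alpha^{\tau+o(1)}$.
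\begin{enumerate}
\item[(a)] If $\tau\notin\mathbb Z$, and either $r=1$ or $k\ge6rs$, then
\[
\frac\alpha\theta\,\Gamma_{k,r}(\theta,\alpha)\longrightarrow s\binom{k-s}{r-1}\Big/\binom kr .
\]
\item[(b)] If $r=2$ and $2\tau\notin\mathbb Z$, then
\[
\frac\alpha\theta\,\Gamma_{k,2}(\theta,\alpha)\longrightarrow\max\Big\{s(k-s),\binom{\lfloor2\tau\rfloor}2\Big\}\Big/\binom k2 .
\]
\end{enumerate}
\end{theorem}

The proof reduces the problem to a finite one. Call $D:2^{[k]}\to\mathbb R$ a \emph{profile} if $D(\emptyset)=0$, $D$ is nondecreasing under inclusion, and $D$ is supermodular:
\[
D(A)+D(A')\le D(A\cup A')+D(A\cap A').
\]
Let $M(\tau)$ be the largest number of $r$-sets $A$ with $D(A)=1$, over all profiles with $D([k])\le\tau$. Lemma~\ref{lem:level} in the appendix shows that $M(\tau)$ is at most the numerator in (a) or (b), respectively.

\begin{proof}
\emph{Lower bounds.} Let $(m,j)$ be $(s,1)$ or, in case (b), $(\lfloor2\tau\rfloor,2)$. In both cases $m<j\tau$. Choose $z\to0$ with $\binom rjz^j(1-z)^{r-j}=\alpha$, and let $J$ count the coordinates of $X$ in $Z=[0,z]$. Then $\Pr(J=m)=\alpha^{m/j+o(1)}$, which eventually exceeds $\theta$. So $f=\theta\,\one\{J=m\}/\Pr(J=m)$ is an error pattern. The tuples with exactly $j$ skills in $Z$ have measure $\alpha$ and a common error rate $\gamma$. Computing their probability under $Q$ gives
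\[
\frac{\alpha\gamma}\theta=\binom mj\binom{k-m}{r-j}\Big/\binom kr .
\]

\emph{Upper bounds.} We show that $\limsup\alpha\Gamma_{k,r}/\theta\le M(\tau)/\binom kr$. Choose $f$ with $\E f=\theta$ and $\Pr(g_f\ge\beta\theta)\ge\alpha$, where $\beta=(1-o(1))\Gamma_{k,r}/\theta$. By the lower bound and Markov's inequality, $\beta$ has order $1/\alpha$. Hence $\beta\to\infty$ and $\log_\beta(1/\theta)\to\tau$.

For $A\subseteq[k]$ let $q_A=\E[f\mid X_A]/\theta$, the density of $X_A$ under $Q$. It is positive $Q$-almost surely. Define the random set function
\[
D_X(A)=\log_\beta q_A(X).
\]
It satisfies $D_X(\emptyset)=0$ and $D_X\le\tau+o(1)$. For $A\subseteq A'$ we have $\E_Q[q_A/q_{A'}]\le\E q_A=1$. For arbitrary $A,A'$, under the uniform measure, $q_A$ and $q_{A'}$ are conditionally independent given $X_{A\cap A'}$, and each has conditional mean $q_{A\cap A'}$. Therefore
\[
\E_Q\Big[\frac{q_A\,q_{A'}}{q_{A\cup A'}\,q_{A\cap A'}}\Big]\le\E\Big[\frac{q_A\,q_{A'}}{q_{A\cap A'}};\ q_{A\cap A'}>0\Big]=\E q_{A\cap A'}=1 .
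\]
Put $\epsilon=(\log\beta)^{-1/2}$, so that $\epsilon\to0$ and $\beta^{-\epsilon}\to0$. Call $X$ \emph{good} if $D_X$ satisfies all the monotonicity and supermodularity inequalities up to an additive $\epsilon$. By Markov's inequality, $X$ is good with $Q$-probability at least $1-2\cdot4^k\beta^{-\epsilon}$.

For small $\alpha$, every good $X$ has at most $M(\tau)$ sets $A$ of size $r$ with $1\le D_X(A)\le1+\epsilon$. To see this, take a sequence of counterexamples. The functions $D_X$ are uniformly bounded, so along a subsequence they converge and the family of such sets is constant. The limit is a profile with $D([k])\le\tau$ that equals $1$ on more than $M(\tau)$ sets of size $r$, a contradiction.

Finally, each $r$-set $A$ satisfies $\alpha\le\Pr(q_A\ge\beta)=\E_Q[q_A^{-1};\,q_A\ge\beta]$. Summing over $A$,
\[
\binom kr\alpha\beta\ \le\ \E_Q\sum_{|A|=r}\beta^{1-D_X(A)}\,\one\{D_X(A)\ge1\}.
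\]
Every term is at most $1$, and terms with $D_X(A)>1+\epsilon$ are at most $\beta^{-\epsilon}$. So the right side is at most $M(\tau)+o(1)$.
\end{proof}

\noindent{\bf Note:} Suppose $r,s\ge2$ in (a) and $r$ divides $k$. Then \eqref{eq:G} gives $\rho\to sr/k$, and $\Gamma_{k,r}/G_\ell$ tends to $\binom{k-s}{r-1}/\binom{k-1}{r-1}\le\exp(-sr/(4k))$. So a correction of order $\rho$ in Theorem~\ref{thm:tuples} is necessary.

\section{Emergence in finite clusters with general measures}\label{sec:general}

We now state the improved form of the main theorem of \cite{AG}.

\begin{theorem}[Optimal emergence of skills and $r$-tuples]\label{thm:general}
Consider a degree-$k$ skill cluster with any measures $\mu_1,\mu_2$, and put $\delta=\sqrt{N_2^r/N_1}$.
\begin{enumerate}
\item[(a)] With probability at least $1-\exp(-N_2^r/8)$, simultaneously for all $\theta$ and $\alpha$,
\[
\widehat\Gamma_{k,r}(\theta,\alpha)\le G_{\lfloor k/r\rfloor}(\theta,\alpha)+14\,\delta/\alpha .
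\]
\item[(b)] Fix $k,r,\theta,\alpha$. If $\delta\to0$ and $\max_x\mu_1(x)\to0$, then $\widehat\Gamma_{k,r}(\theta,\alpha)\to\Gamma_{k,r}(\theta,\alpha)$ in probability. The limit is $G_k(\theta,\alpha)$ for $r=1$, and obeys Theorems~\ref{thm:tuples} and~\ref{thm:stairs} in general.
\end{enumerate}
\end{theorem}

\begin{proof}
Cut $[0,1]$ into intervals of lengths $\mu_1(x)$, $x\in S$. A symmetric function $f:S^k\to[0,1]$ is then an error pattern that is constant on cells. Put $p_f(e)=\pi(e)g_f(e)$. Let $\eta_0$ be the $\ell_1$ Hausdorff distance between $\{p_Y:Y\subseteq T\}$ and the set of all such $p_f$, and let
\begin{equation}\label{eq:eta}
\eta=\eta_0+\|p_T-\pi\|_1 .
\end{equation}
By Lemma~\ref{lem:approx} in the appendix, $\eta\le7\delta$ with the probability stated in (a).

Say that $Y$ and $f$ \emph{match} if $\|p_Y-p_f\|_1\le\eta_0$. Every $Y$ has a match, and so does every $f$. For a matching pair and $\gamma\in[0,1]$,
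\begin{equation}\label{eq:match}
|\E f-\mu_2(Y)|\le\eta,\qquad \sum_e\Big|\big(p_Y(e)-\gamma p_T(e)\big)-\pi(e)\big(g_f(e)-\gamma\big)\Big|\le\eta .
\end{equation}
Note also that $\err_Y(e)\ge\gamma$ exactly when $p_Y(e)-\gamma p_T(e)\ge0$.

(a) Suppose $\mu_2(Y)\le\theta$ and $F=\{\err_Y\ge\gamma\}$ has $\pi(F)\ge\alpha$. For a matching $f$, \eqref{eq:match} gives $\E f\le\theta+\eta$ and
\begin{equation}\label{eq:deficit}
\sum_{e\in F}\pi(e)\,(\gamma-g_f(e))_+\le\eta .
\end{equation}
Lemma~\ref{lem:blocks} with $\phi=\alpha\one_F/\pi(F)$ yields $\alpha\gamma-\eta\le\alpha G_\ell+\eta$.

(b) We first check that $\Gamma_{k,r}$ is continuous on $(0,1)^2$. It is nondecreasing in $\theta$ and nonincreasing in $\alpha$. Given a pattern, rescale it to $[0,1-z]^k$ and extend it by $1$. The mean grows by at most $kz$. For each $\gamma\le1$, the measure of $\{g_f<\gamma\}$ is multiplied by at most $1-z$. Multiplying the new pattern by a constant shows that
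\[
\Gamma_{k,r}\big(\theta',\alpha+z(1-\alpha)\big)\ge\min\Big\{1,\frac{\theta'}{\theta+kz}\Big\}\,\Gamma_{k,r}(\theta,\alpha)
\]
for all $\theta',z\in(0,1)$. Together with monotonicity, this gives continuity.

Since $N_2\ge1/\max_x\mu_1(x)\to\infty$, we have $\eta\to0$ in probability. By \eqref{eq:deficit}, $g_f\ge\gamma-\sqrt\eta$ on all of $F$ except a set of measure at most $\sqrt\eta$. Hence
\[
\widehat\Gamma_{k,r}(\theta,\alpha)\le\Gamma_{k,r}(\theta+\eta,\alpha-\sqrt\eta)+\sqrt\eta ,
\]
which proves the upper half of the claim.

For the lower half, fix a small $\epsilon>0$ and $2\epsilon<\gamma<\Gamma_{k,r}(\theta-\epsilon,\alpha+\epsilon)$. Choose a pattern $f_0$ with $\E f_0\le\theta-\epsilon$ and $\Pr(g_{f_0}\ge\gamma)\ge\alpha+\epsilon$. Let $f$ be its average over cells. Then $g_f$ is the cell average of $g_{f_0}$, and it tends to $g_{f_0}$ in $L^1$ because the mesh tends to zero. So eventually $\pi(g_f\ge\gamma-\epsilon)\ge\alpha+\epsilon/2$. Let $Y$ match $f$. By \eqref{eq:match} at level $\gamma-2\epsilon$, the tuples with $g_f\ge\gamma-\epsilon$ and $\err_Y<\gamma-2\epsilon$ have measure at most $\eta/\epsilon$. Once $\eta\le\epsilon^2/2$, we get $\widehat\Gamma_{k,r}(\theta,\alpha)\ge\gamma-2\epsilon$. Continuity finishes the proof.
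\end{proof}

\noindent{\bf Note:} The concatenated pieces of \cite{AG} form a degree-$k$ cluster with skill set $S^r$. The single-skill case of Theorem~\ref{thm:general}, applied to that cluster, therefore also gives the optimal curve for arbitrary error sets of concatenated pieces.

\section{Takeaways about the limits of emergence}

\noindent{\bf 1. Tuples cost almost nothing when text is rich.} In Lemma~\ref{lem:top}, Cauchy--Schwarz gives $\operatorname{Cov}(\Psi,B)\le\sqrt{\theta n\alpha}$. Hence
\[
\Gamma_{k,r}(\theta,\alpha)\le\theta+\sqrt{\theta/(\ell\alpha)} .
\]
For fixed $\theta,\alpha$ and $r=o(k)$, a $1-\alpha$ fraction of the $r$-tuples thus have error rate at most $\theta+o(1)$. This holds even when $r>1/\theta$, where concatenation gives no bound.

\medskip\noindent{\bf 2. Tuples cost a factor $r$ when nearly all of them must be mastered.} Fix $k$, $r$ and a target error rate $\gamma\in(0,1)$, and let $\alpha\to0$. Taking $m=1$ in \eqref{eq:G} shows that $\theta=(1-o(1))\lfloor k/r\rfloor\alpha\gamma$ suffices for $\Gamma_{k,r}<\gamma$. The pattern $\gamma\one\{J\ge1\}$, with $J$ as in Theorem~\ref{thm:tuples}, shows that $\theta=(k/r)\alpha\gamma$ does not. Arora and Goyal's rule of halving the loss to double the tuple size is therefore necessary in this regime, up to the rounding of $k/r$.

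\medskip\noindent{\bf 3. The worst case changes in steps.} For individual skills and $\theta=\alpha^{\tau}$ with noninteger $\tau\in(1,k)$, condition \eqref{eq:AG} gives an error rate asymptotic to $(\tau/k)\,\theta/\alpha$. The truth is $(\lfloor\tau\rfloor/k)\,\theta/\alpha$. For pairs there are two competing worst cases. In one, a few skills fail in combination with nearly any partner. In the other, a larger group of skills fail in combination with each other.

\section{Conclusions}

For individual skills, the curve $G_k$ is all that can be inferred from the measure of the error set in a large skill cluster. For $r$-tuples, $G_{\lfloor k/r\rfloor}$ plays the same role up to the factor in Theorem~\ref{thm:tuples}. Any stronger guarantee must use information about where a trained model makes its errors.

Our results inherit the modeling assumptions of \cite{AG}: skills are drawn independently, and errors on test questions track the loss. The finite-size bound needs $N_1\gg N_2^r$, which is a condition on the test distribution and not on the training set. The main combinatorial question left open is whether $M(\tau)=\max\{s\binom{k-s}{r-1},\binom{\lfloor r\tau\rfloor}r\}$ for all $r\ge3$ and $1<\tau<k/r$. A positive answer would complete the staircase.

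\appendix

\section{A Technical Lemma about Random Bipartite Graphs}

The next lemma replaces the union bound over error sets. It is an instance of approximating a zonoid by random sampling; compare \cite{BLM}.

\begin{lemma}\label{lem:approx}
The quantity $\eta$ in \eqref{eq:eta} satisfies $\Pr(\eta>7\delta)\le\exp(-N_2^r/8)$.
\end{lemma}
\begin{proof}
Let $X\sim\mu_1^{\otimes k}$. The vector $u(X)=(u_e(X))_e$ is a probability vector with mean $\pi$, and $p_f=\E[f(X)u(X)]$ for symmetric $f$. Put
\[
W=\sum_e\Big(\sum_t\mu_2(t)^2u_e(X_t)^2\Big)^{1/2}.
\]
Since $\E u_e^2\le\pi(e)$, Jensen's inequality gives $\E W\le N_1^{-1/2}\sum_e\sqrt{\pi(e)}=\delta$. Bounding the variance of each coordinate in the same way gives $\E\|p_T-\pi\|_1\le\delta$.

Let $\mathcal K$ be the compact convex set of all $p_f$. Let $\widehat{\mathcal K}$ be the set of all $\sum_ty_t\mu_2(t)u(X_t)$ with $y\in[0,1]^T$. Put each $t$ into $Y$ independently with probability $y_t$. The expected $\ell_1$ distance from $p_Y$ to the point given by $y$ is at most $W/2$. So $\{p_Y\}$ is within Hausdorff distance $W/2$ of $\widehat{\mathcal K}$.

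The $\ell_1$ Hausdorff distance between two compact convex sets is the largest difference of their support functions on the $\ell_\infty$ unit ball. For $\widehat{\mathcal K}$ and $\mathcal K$ this is
\[
\sup_{\|\phi\|_\infty\le1}\Big|\sum_t\mu_2(t)\langle\phi,u(X_t)\rangle_+-\E\langle\phi,u(X)\rangle_+\Big| .
\]
Introduce independent random signs $\sigma_t$. Symmetrization costs a factor $2$ in expectation. The contraction principle \cite[Theorem 4.12]{LT} removes the map $y\mapsto y_+$, which is $1$-Lipschitz and fixes $0$, for another factor $2$. So the expected distance is at most
\[
4\,\E\Big\|\sum_t\sigma_t\mu_2(t)u(X_t)\Big\|_1\le4\,\E W\le4\delta .
\]
Altogether $\E\eta\le6\delta$.

Changing one list $X_t$ moves every $p_Y$ by at most $2\mu_2(t)$, so it changes $\eta$ by at most $4\mu_2(t)$. The bounded differences inequality \cite{mcdiarmid} gives $\Pr(\eta>\E\eta+\delta)\le\exp(-2\delta^2N_1/16)=\exp(-N_2^r/8)$.
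\end{proof}

\section{A Technical Lemma about Supermodular Functions}

\begin{lemma}[Level sets]\label{lem:level}
Let $1<\tau<k/r$ and $s=\lfloor\tau\rfloor$. Let $D$ be a profile with $D([k])\le\tau$, and let $\HH$ be the family of $r$-sets $A$ with $D(A)=1$.
\begin{enumerate}
\item[(a)] If $r=1$ or $k\ge6rs$, then $|\HH|\le s\binom{k-s}{r-1}$.
\item[(b)] If $r=2$, then $|\HH|\le\max\{s(k-s),\binom{\lfloor2\tau\rfloor}2\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We call the members of $\HH$ edges. Following Shapley \cite{shapley}, put $w_i=D([i])-D([i-1])\ge0$. These weights sum to $D([k])$, and supermodularity gives
\begin{equation}\label{eq:cover}
D(A)=\sum_{i\in A}\big(D(A\cap[i])-D(A\cap[i-1])\big)\le\sum_{i\in A}w_i .
\end{equation}
So if weights $x_A\ge0$ satisfy $\sum_{A\ni i}x_A\le1$ for every vertex $i$, then
\begin{equation}\label{eq:pack}
\sum_Ax_AD(A)\le D([k]) .
\end{equation}
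In particular $\HH$ has no $s+1$ disjoint edges. This settles $r=1$, so let $r\ge2$ and put $L=\binom{k-2}{r-2}$.

Call a vertex $i$ \emph{heavy} if $D(\{i\})>1/2$, and \emph{light} otherwise. By supermodularity and monotonicity, an edge contains at most one heavy vertex. For a light vertex $i$, apply \eqref{eq:pack} to the profile $K\mapsto D(K\cup\{i\})-D(\{i\})$ on $[k]\setminus\{i\}$, giving weight $1/L$ to each $K$ with $K\cup\{i\}\in\HH$. This yields
\begin{equation}\label{eq:light}
\deg(i)\le L\,\frac{\tau-D(\{i\})}{1-D(\{i\})}\le(2\tau-1)L\qquad\text{for light }i.
\end{equation}

\medskip\noindent\emph{Part (a).} Put $\Delta=(2s+1)L$. Let $C$ be the set of vertices of degree above $\Delta$, let $c=|C|$, and let $\HH'$ be the set of edges that avoid $C$. By \eqref{eq:light} all vertices of $C$ are heavy, so an edge meets $C$ at most once. Give weight $1/\deg(i)$ to each edge through $i\in C$, and weight $1/\Delta$ to each edge of $\HH'$. Every vertex has load at most $1$, so \eqref{eq:pack} gives
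\begin{equation}\label{eq:c}
c+|\HH'|/\Delta<s+1 .
\end{equation}
Thus $c\le s$. Also $|\HH|\le a_c+|\HH'|$, where $a_j=j\binom{k-j}{r-1}$.

Since $k\ge6rs$, we have $\binom{k-1}{r-1}=\frac{k-1}{r-1}L\ge6sL$. Deleting $j$ points from a $(k-1)$-set destroys at most $jL$ of its $(r-1)$-subsets, so $\binom{k-1-j}{r-1}\ge(6s-j)L$. For $0\le j\le s-1$ it follows that
\[
a_{j+1}-a_j=\binom{k-j-1}{r-1}-j\binom{k-j-1}{r-2}\ge(6s-2j)L\ge2\Delta .
\]
If $c<s$, then \eqref{eq:c} gives $|\HH|\le a_c+(s+1-c)\Delta\le a_c+2(s-c)\Delta\le a_s$, as required.

Now let $c=s$. Put $V=[k]\setminus C$ and $n=k-s$, and note that $n-r\ge4rs+1$. For an $(r-1)$-set $K\subseteq V$, let $h(K)\in[0,s]$ count the $i\in C$ with $K\cup\{i\}\notin\HH$. With $R=\sum_Kh(K)$ we have $|\HH|=a_s-R+|\HH'|$, so we must show that $|\HH'|\le R$. By \eqref{eq:c}, $|\HH'|<\Delta$, so we may assume $R<\Delta$. The mean of $h$ is then
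\[
\bar h=R\Big/\binom n{r-1}\le\frac{2s+1}{5s+1}\le\frac12 .
\]

For an $r$-set $A\subseteq V$, let $h^*(A)$ be the average of $h$ over the $(r-1)$-subsets of $V\setminus A$. Suppose $A\in\HH'$. Choose disjoint $(r-1)$-sets $K_i\subseteq V\setminus A$, one for each $i\in C$, uniformly at random. There are no $s+1$ disjoint edges, so some $K_i\cup\{i\}$ is not an edge. Taking expectations gives $h^*(A)\ge1$.

We bound the number of such $A$ with the spectrum of the Kneser graph, a tool used for matching problems in \cite{FKup}. This graph joins disjoint $r$-subsets of $V$. Its averaging operator has norm $r/(n-r)$ on functions of mean zero \cite{lovasz}. Let $\tilde h(A)$ be the average of $h$ over the $(r-1)$-subsets of $A$. Then $\tilde h$ has mean $\bar h$ and variance at most $s\bar h$, and the operator maps $\tilde h$ to $h^*$. Since $h^*-\bar h\ge1/2$ on $\HH'$, Chebyshev's inequality gives
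\[
|\HH'|\le\binom nr\cdot4\Big(\frac r{n-r}\Big)^2s\bar h=\frac{4rs\,(n-r+1)}{(n-r)^2}\,R\le R .
\]
The last step uses $4rs\le n-r-1$.

\medskip\noindent\emph{Part (b).} Here $L=1$. Put $b=\lfloor2\tau\rfloor<k$, so that $s=\lfloor b/2\rfloor$. By \eqref{eq:cover}, $w$ is a fractional vertex cover of the graph $\HH$ with total weight at most $\tau$. Every graph has a minimum fractional vertex cover with values in $\{0,\frac12,1\}$ \cite{NT}. Raising some values if needed, we get a cover $y\in\{0,\frac12,1\}^k$ of total weight exactly $b/2$.

Now let $C$ be the set of heavy vertices $i$ with $y_i=1$, and let $c=|C|\le s$. No edge lies inside $C$. An edge $ij$ that avoids $C$ satisfies $1\le y_i+y_j$. For an edge $ij$ with $i\in C$ we write $1=y_j+(1-y_j)$. Summing over the edges,
\[
|\HH|\le\sum_{j\notin C}y_j\deg(j)+c\sum_{j\notin C}(1-y_j)=\sum_{j\notin C}y_j\deg(j)+c\Big(k-\frac b2\Big).
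\]
A vertex $j\notin C$ with $y_j=1$ is light, so $\deg(j)\le b-1$ by \eqref{eq:light}. A vertex with $y_j=\frac12$ has all its neighbours in the support of $y$. The support has at most $b-c$ elements, so $\deg(j)\le b-1-c$. If $b$ is odd there is at least one such vertex. Therefore
\[
|\HH|\le\Big(\frac b2-c\Big)(b-1)-\frac c2\,\one\{b\text{ odd}\}+c\Big(k-\frac b2\Big).
\]
The right side is linear in $c\in[0,s]$. It equals $\binom b2$ at $c=0$ and $s(k-s)$ at $c=s$.
\end{proof}

\end{document}
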